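\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}[section]
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\Var{\mathrm{Var}}
\def\F{\mathcal{F}}

\begin{document}

\title{\bf Power envelope and detection boundary of semiparametric fractional unit root tests with Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardet and Dola (2016) test $\phi=0$ against $\phi<0$ in the model $\Delta X_t=\phi\,\Delta^{d_1}X_{t-1}+u_t$, where the spectral density of the Gaussian errors is only known to be flat to order $\beta\in(0,2]$ at the origin. We determine how powerful any test of this hypothesis can be, when $X_0=0$ and the level is controlled over all densities with $|\log f(\lambda)-\log f(0)|\le K|\lambda|^\beta$. The smallest detectable $|\phi|$ has order $N^{-(\beta+1-d_1)/(1+2\beta)}$ for $1/2<d_1<1$, $(N\log N)^{-1/2}$ for $d_1=1/2$, and $N^{-(1-d_1)}$ for $0\le d_1<1/2$. In each case we obtain the exact limit of the minimax power. Compared with independent errors, nothing is lost for $d_1<1/2$, a fraction $1/(1+2\beta)$ of the information is lost at $d_1=1/2$, and the rate is lost for $d_1>1/2$. When $d_1$ is unknown and bounded away from $1$, and $-1\le\phi<0$, uniform detection costs the factor $\sqrt{2\log\log\log N}$, and the constant $2$ is sharp. Finally, for $d_1<1/2$ and independent errors, increment ratio tests with deterministic windows have no power beyond their level at the optimal rate.
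\end{abstract}

\section{Introduction}
Let $(X_1,\ldots,X_N)$ be a trajectory of the fractional Dickey--Fuller model
\begin{equation}\label{model}
X_t=X_{t-1}+\phi\,\Delta^{d_1}X_{t-1}+u_t,\qquad X_0=0,\qquad \phi\le0,\quad 0\le d_1<1,
\end{equation}
where $\Delta^{d_1}$ is the fractional difference operator truncated at time $0$. For $0<\beta\le2$ and $K>0$, the errors belong to the following class.

\medskip\noindent
{\bf Class $\F=\F(\beta,K)$:} {\em $(u_t)$ is a centered stationary Gaussian process with $\E u_0u_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\lambda}f(\lambda)d\lambda$, where $f$ is even, $f(0)>0$ is arbitrary, and}
$$|\log f(\lambda)-\log f(0)|\le K|\lambda|^\beta\qquad\mbox{\em for all }\lambda\in[-\pi,\pi].$$

Section 4.3 of Bardet and Dola (2016) considers the test of $\phi=0$ against $\phi<0$ for errors satisfying their Assumption $IG(0,\beta)$. The class $\F$ is a uniform version of that assumption (see Remark \ref{remIG}). Their test is built on a multidimensional increment ratio (MIR) estimator of the memory parameter. They study its level and its consistency for each fixed process, and they name the improvement of their tests as a further task. The purpose of the present paper is to find the limit of any such improvement, that is, the smallest $|\phi|$ that can be detected and the best power available there.

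\medskip
Model \eqref{model} is due to Dolado {\it et al.} (2002). They showed that the null behavior of the least squares estimator of $\phi$ changes at $d_1=1/2$. The choice of the regressor and the local power of related tests were studied by Lobato and Velasco (2006, 2007) and Dolado {\it et al.} (2008), following the efficient tests of Robinson (1994) and Tanaka (1999). Likelihood inference in fractional autoregressions was developed by Johansen and Nielsen (2010); see Hualde and Nielsen (2022) for a survey. The efficiency results in these works concern parametric short-run dynamics.

For the ordinary unit root problem $d_1=0$, Elliott {\it et al.} (1996) proved that the Gaussian power envelope is unaffected by unknown short-run dynamics, and M\"uller (2011) showed that it can be reached from the weak limit of the path alone. Some restriction on $f$ is necessary, since otherwise no test has nontrivial power (Faust, 1996, P\"otscher, 2002). On classes of the type $\F$, the minimax rate for estimating a memory parameter is $N^{-\beta/(1+2\beta)}$ (Giraitis {\it et al.}, 1997). This rate does not settle the testing problem, because every $\phi$ in $[-1,0)$ corresponds to the same memory parameter $d_1$. To our knowledge, neither the detection boundary nor the power envelope was known for $d_1>0$ with nonparametric errors.

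\medskip
The boundary has a simple description. Throughout, we write
$$\theta=-\phi,\qquad\delta=1-d_1\in(0,1],\qquad Y_t=X_t-X_{t-1},\qquad\tau(z)=z(1-z)^{-\delta}=\sum_{j\ge1}p_jz^j.$$
Then $p_j=p_j(\delta)=j^{\delta-1}\Gamma(\delta)^{-1}(1+O(1/j))$, and \eqref{model} reads $Y_t+\theta\sum_{j<t}p_jY_{t-j}=u_t$. With independent errors, the information on $\theta$ at $0$ has order $N\sum_{j\le N}p_j^2$. We show that, as far as rates are concerned, an unknown $f\in\F$ erases the first $m=\lceil N^{1/(1+2\beta)}\rceil$ lags. The boundary is
\begin{equation}\label{star}
\theta_N^*(\delta):=\Big(N\sum_{j=m}^Np_j(\delta)^2\Big)^{-1/2}\asymp
\begin{cases}N^{-(\beta+\delta)/(1+2\beta)}&\mbox{if }\delta<1/2,\\ (N\log N)^{-1/2}&\mbox{if }\delta=1/2,\\ N^{-\delta}&\mbox{if }\delta>1/2.\end{cases}
\end{equation}
Theorem \ref{envelope} gives the exact minimax power at this boundary. It shows that the invariance found by Elliott {\it et al.} (1996) holds precisely for $d_1<1/2$.

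In practice $d_1$ is unknown, and it is absent under the null hypothesis, as in Davies (1977). In other problems of this kind the price of the search is a power of $\log\log N$ (Spokoiny, 1996, Hall and Stewart, 2005). Theorem \ref{adaptive} shows that here it is $\sqrt{2\log\log\log N}$.

Two ideas are borrowed. The least favorable densities come from the closest pair of two convex hypotheses, as in Donoho (1994), Ingster and Suslina (2003) and Armstrong and Koles\'ar (2018). The lower bound in Theorem \ref{adaptive} uses the truncated second moment method of Ingster and Suslina (2003).

\medskip
Section \ref{secenv} treats a given $d_1$ and Section \ref{secad} an unknown $d_1$. Section \ref{secIR} returns to increment ratio tests, Section \ref{secconc} concludes, and Section \ref{secproofs} contains the proofs.

\section{The power envelope}\label{secenv}
Denote by $\P_{\theta,\delta,f}$ the law of the observations and by $\P_{0,f}$ their law when $\theta=0$. A test is a statistic $\varphi$ with values in $[0,1]$. It has level $\alpha\in(0,1)$ if $\sup_{f\in\F}\E_{0,f}\varphi\le\alpha$. The minimax power is
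$$\Pi_N(\theta,\delta):=\sup\Big\{\inf_{f\in\F}\E_{\theta,\delta,f}\,\varphi\ :\ \varphi\mbox{ has level }\alpha\Big\}.$$
Let $\Phi$ be the standard Gaussian distribution function and $q_{1-\alpha}=\Phi^{-1}(1-\alpha)$. For $\delta>1/2$, $c>0$ and a standard Brownian motion $W$, define
\begin{equation}\label{limitLR}
B_\delta(x)=\frac1{\Gamma(\delta)}\int_0^x(x-y)^{\delta-1}dW(y),\qquad
\mathcal L=\exp\Big(-c\int_0^1B_\delta\,dW-\frac{c^2}2\int_0^1B_\delta(x)^2dx\Big).
\end{equation}

\begin{thm}\label{envelope}
Fix $0<\beta\le2$, $K>0$, $\alpha\in(0,1)$, $\delta\in(0,1]$ and $c>0$, and let $N\to\infty$.
\begin{enumerate}
\item If $\delta<1/2$ and $\theta_N=c\,N^{-(\beta+\delta)/(1+2\beta)}$, then $\Pi_N(\theta_N,\delta)\to\Phi(\rho-q_{1-\alpha})$, where
\begin{equation}\label{rho}
\rho^2=\frac1{2\pi}\,\min_{b\in\R}\int_0^\infty\Big(\big|2c\cos(\pi\delta/2)\,x^{-\delta}-b\big|-2Kx^\beta\Big)_+^2dx.
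\end{equation}
\item If $\delta=1/2$ and $\theta_N=c\,(N\log N)^{-1/2}$, then $\Pi_N(\theta_N,\delta)\to\Phi(\rho-q_{1-\alpha})$, where $\displaystyle\rho^2=\frac{c^2}\pi\cdot\frac{2\beta}{1+2\beta}$.
\item If $\delta>1/2$ and $\theta_N=c\,N^{-\delta}$, then $\Pi_N(\theta_N,\delta)\to\Pi(c):=\sup\{\E[\mathcal L\varphi(W)]:0\le\varphi\le1,\ \E\varphi(W)\le\alpha\}$. This is also the limiting power of the Neyman--Pearson test when the errors are known to be i.i.d.\ $\mathcal N(0,1)$.
\end{enumerate}
\end{thm}

A change of variable shows that in \eqref{rho}, $\rho^2$ is a positive multiple of $c^{(1+2\beta)/(\beta+\delta)}K^{-(1-2\delta)/(\beta+\delta)}$. For comparison, suppose that the errors are known to be i.i.d.\ $\mathcal N(0,1)$. Lemma \ref{twopoint} then gives the rate $N^{-1/2}$ for $\delta<1/2$, and $\rho^2=c^2/\pi$ for $\delta=1/2$. The cost of the unknown $f$ is thus a power of $N$ in case 1, the factor $2\beta/(1+2\beta)$ in case 2, and nothing in case 3.

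\begin{rem}\label{remIG}
{\em Every process satisfying Assumption $IG(0,\beta)$ with a spectral density bounded away from zero belongs to $\F(\beta,K)$ for some $K$. Conversely, the least favorable densities used in the proof are either constant, or equal to $f(0)\exp(\pm K|\lambda|^\beta)$ near $0$ and piecewise smooth with $|\lambda f'(\lambda)|$ bounded. Rounding their finitely many corners changes the covariance matrix arbitrarily little. Hence Theorem \ref{envelope} is unchanged if $\F$ is intersected with $IG(0,\beta)$.}
\end{rem}

\begin{rem}\label{remnoad}
{\em The rate in case 1 cannot be improved by a data-driven choice of $\beta$, as long as the level is kept on $\F(\beta,K)$. Even against alternatives with i.i.d.\ errors of unknown variance, the limiting minimax power is at most that of case 1 with $2K$ replaced by $K$. This is proved together with the theorem.}
\end{rem}

The optimal tests in cases 1 and 2 are quadratic. For a real even trigonometric polynomial $v(\lambda)=\sum_jv_je^{ij\lambda}$ of degree at most $N/2$, define
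$$\widehat\gamma(j)=\frac1{N-|j|}\sum_{t=1}^{N-|j|}Y_tY_{t+|j|},\qquad Z_v=\sqrt{\frac N2}\sum_jv_j\widehat\gamma(j),\qquad\widehat\sigma^2=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\widehat\gamma(j).$$
The tests reject for small values of $Z_v/\widehat\sigma^2$. In case 1, $v$ approximates the signed soft-thresholded power function appearing in \eqref{rho}, at frequencies of order $1/m$.

\section{The adaptive version: unknown $d_1$}\label{secad}
Fix $\delta_0\in(0,1/2)$ and $\epsilon\in(0,1)$. For $N$ large, put
$$t_N=\sqrt{2\log\log\log N},\qquad n=[N/t_N^4],\qquad
\mathcal H_N(t)=\big\{(\theta,\delta):\ \delta_0\le\delta\le1,\ t\,\theta_N^*(\delta)\le\theta\le1\big\}.$$
Let $\chi:\R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $a\in[\delta_0,1]$ and $\mu\in\{m,m\log N\}$, define $v^{(a,\mu)}$ by $v_0=0$ and
\begin{equation}\label{weights}
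v_j=v_{-j}\propto j^{a-1}\chi_j,\qquad\chi_j=\chi(j/\mu)\big(1-\chi(j/2n)\big)\quad(j\ge1),\qquad\sum_{j\in\mathbb Z}v_j^2=1,
\end{equation}
with a positive proportionality constant. Write $Z^{(a)}$ for $Z_v$ with $v=v^{(a,m)}$. Let $\mathcal A_N\subset[\delta_0,1]$ be a smallest set such that each $v^{(a,m)}$ is within $\ell^2$-distance $1/t_N$ of some $v^{(a',m)}$ with $a'\in\mathcal A_N$.

Given $\eta>0$ and $D>0$, the test $\varphi_N^*$ rejects $\phi=0$ when at least one of the following holds:
\begin{enumerate}
\item[(T1)] $X_N^2\le\eta\sum_{t=1}^NY_t^2$;
\item[(T2)] $\min\big(Z^{(\delta_0)},Z^{(1/2)}\big)\le-D\,\widehat\sigma^2$;
\item[(T3)] $\min_{a\in\mathcal A_N}Z^{(a)}\le-(1+\epsilon/2)\,t_N\,\widehat\sigma^2$.
\end{enumerate}

\begin{thm}\label{adaptive}
Fix $0<\beta\le2$, $K>0$ and $\alpha\in(0,1)$. There exist $\eta$ and $D$, depending only on $(\alpha,\beta,K,\delta_0,\chi)$, such that $\varphi_N^*$ has level $\alpha$ for $N$ large, and the following statements hold.
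\begin{enumerate}
\item $\E_{\theta,\delta,f}\,\varphi_N^*\to1$ uniformly in $(\theta,\delta)\in\mathcal H_N\big((1+\epsilon)t_N\big)$ and $f\in\F$.
\item For each fixed $\delta\in[\delta_0,1]$, if $\theta_N\le1$ and $\theta_N/\theta_N^*(\delta)\to\infty$, then $\inf_{f\in\F}\E_{\theta_N,\delta,f}\,\varphi_N^*\to1$.
\item Every sequence of tests such that $\E_{0,1}\varphi_N\le\alpha$ satisfies
$$\limsup_{N\to\infty}\ \inf\big\{\E_{\theta,\delta,1}\,\varphi_N:\ (\theta,\delta)\in\mathcal H_N\big((1-\epsilon)t_N\big)\big\}\le\alpha.$$
\end{enumerate}
\end{thm}

Thus one test reaches the optimal rate at every fixed $\delta\in[\delta_0,1]$, while uniformity in $\delta$ costs exactly $t_N$. Statement 3 involves only i.i.d.\ errors ($f\equiv1$), so this cost is also present in the parametric model. It comes from the values of $d_1$ near $1/2$. The score statistics for $\delta=1/2+\kappa$ and $\delta=1/2+\kappa'$ are nearly orthogonal when $\kappa/\kappa'$ is small, and $\log\kappa$ ranges over an interval of length of order $\log\log N$.

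\section{Increment ratio tests}\label{secIR}
For a window $\ell$, the increment ratio statistic of Surgailis {\it et al.} (2008) is
$$IR_N(\ell)=\frac1{N-3\ell}\sum_{k=0}^{N-3\ell-1}\frac{|D_k+D_{k+\ell}|}{|D_k|+|D_{k+\ell}|},\qquad D_k=\sum_{t=k+1}^{k+\ell}(X_{t+\ell}-X_t).$$
Fix $p\ge1$ and deterministic windows with $\ell\to\infty$ and $N/\ell\to\infty$. Proposition 1 of Bardet and Dola (2016), applied to a Gaussian random walk, states that under $\P_{0,1}$ the vector
$$F_N=\sqrt{N/\ell}\,\big(IR_N(j\ell)-\E_{0,1}IR_N(j\ell)\big)_{1\le j\le p}$$
has a centered Gaussian limit.

\begin{prop}\label{blind}
If $\delta>1/2$, $c>0$ and $\theta_N=c\,N^{-\delta}$, then $F_N$ has the same limit law under $\P_{\theta_N,\delta,1}$ as under $\P_{0,1}$.
\end{prop}

Consequently, a test whose statistic is asymptotically linear in $F_N$, such as the MIR test with a deterministic window, has limiting power equal to its limiting size for every $c$. In contrast, $\Pi(c)\to1$ as $c\to\infty$, by statement 2 of Theorem \ref{adaptive}. For $d_1<1/2$, these tests can therefore be improved in rate.

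\section{Conclusion}\label{secconc}
For Gaussian errors in $\F(\beta,K)$, the fractional unit root problem is solved at the level of constants, both for a given $d_1$ and uniformly over $d_1$ bounded away from $1$. The window $N^{1/(1+2\beta)}$ targeted by the MIR procedure is the informative scale only for $d_1>1/2$. At $d_1=1/2$ the information is spread over all larger scales, and for $d_1<1/2$ it lies at the scale $N$.

The results are asymptotic, and the tests have not been tuned for finite samples. We do not treat non-Gaussian errors, sequences $d_1\to1$, or the data-driven window in Proposition \ref{blind}.

\section{Proofs}\label{secproofs}
For a function $a(\lambda)=\sum_ja_je^{ij\lambda}$, let $T(a)=(a_{s-t})_{1\le s,t\le N}$. We use the inner product $\langle a,b\rangle=\frac1{2\pi}\int_{-\pi}^\pi a\bar b$ and its norm $\|a\|_2$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ are the Frobenius norm and inner product. Recall that $\|T(a)\|\le\|a\|_\infty$ and $\|T(a)\|_F^2\le N\|a\|_2^2$.

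Let $A=A_\delta$ be the strictly lower triangular matrix with entries $p_{s-t}$, $s>t$. Then $Y=Ru$ with $R=(I+\theta A)^{-1}$, and the covariance of $Y$ is $\Sigma=R\,T(f)R^\top$. Also $\|A\|\le\sum_{j<N}p_j\le CN^\delta$. Define
$$\tau_N(\lambda)=\tau(e^{-1/N+i\lambda}),\qquad s=f\,|1+\theta\tau_N|^{-2}.$$
We have
\begin{equation}\label{tau}
|\tau_N(\lambda)|\le C(|\lambda|+1/N)^{-\delta},\qquad
\tau_N(\lambda)\sim e^{i\pi\delta/2}\lambda^{-\delta}\quad\mbox{when }\lambda\to0^+\mbox{ and }N\lambda\to\infty.
\end{equation}
All the tests that we construct are scale invariant, so in their analysis we take $f(0)=1$. Then $C^{-1}\le f\le C$ and $|f-1|\le C|\lambda|^\beta$.

Constants are uniform in $\delta\in[\delta_0,1]$, $\theta\in[0,1]$ and $f$. For Theorem \ref{envelope} we choose $\delta_0\le\delta$. Limits are taken along arbitrary sequences $(\theta,\delta,f)$ depending on $N$, which yields uniformity. We begin with four lemmas.

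\begin{lemma}\label{filter}
For $|z|<1$, $|1+\theta\tau(z)|\ge C^{-1}(1+\theta|\tau(z)|)$. Moreover,
$$\|R\|+\|\Sigma\|\le C,\qquad\|\Sigma-T(f)\|\le C\theta N^\delta,\qquad\|\Sigma-T(s)\|_F\le C\theta N^\delta.$$
\end{lemma}
\begin{proof}
By symmetry, take $\lambda=\arg z\in[0,\pi]$. If $\lambda\le\pi/2$, then $0\le-\arg(1-z)\le(\pi-\lambda)/2$, so that $0\le\arg\tau(z)\le3\pi/4$. If $\lambda\ge\pi/2$, then $|\tau(z)|\le|z|(1+|z|^2)^{-\delta/2}\le2^{-\delta_0/2}<1$. The first inequality follows in both cases.

Hence $r=1/(1+\theta\tau)$ is bounded and analytic in the disc, and $R$ is the Toeplitz matrix of its boundary values. This bounds $\|R\|$ and $\|\Sigma\|$. The identity $R-I=-\theta AR$ gives the bound on $\|\Sigma-T(f)\|$.

Put $r_N=1/(1+\theta\tau_N)$, so that $T(r_N)=(I+\theta T(\tau_N))^{-1}$. Since
$$\|A-T(\tau_N)\|_F^2\le N\sum_{j<N}p_j^2(j/N)^2\le CN^{2\delta},$$
the resolvent identity gives $\|R-T(r_N)\|_F\le C\theta N^\delta$.

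Let $[a]^2=\sum_j|j||a_j|^2$. The entries of $T(ab)-T(a)T(b)$ are $\sum_{k\notin[1,N]}a_{s-k}b_{k-t}$. Its Frobenius norm is therefore at most $\min([a]\|b\|_\infty,\|a\|_\infty[b])$. We have
$$[a]^2=\frac1{4\pi^2}\iint\frac{|a(\lambda)-a(\lambda')|^2}{|e^{i\lambda}-e^{i\lambda'}|^2}\,d\lambda\,d\lambda',\qquad|r_N(\lambda)-r_N(\lambda')|\le C\theta|\tau_N(\lambda)-\tau_N(\lambda')|.$$
Thus $[r_N]^2\le C\theta^2\sum_jjp_j^2e^{-2j/N}\le C\theta^2N^{2\delta}$. Applying the product bound twice gives $\|T(r_N)T(f)T(\bar r_N)-T(s)\|_F\le C\theta N^\delta$, which completes the proof.
\end{proof}

For $\mu\ge m$, call a sequence of real even trigonometric polynomials $v$ {\em $\mu$-regular} if its degree $\nu$ is $o(N)$ and
$$v_0=0,\qquad\|v\|_2=1,\qquad\|(1+\mu|\lambda|)^3v\|_2\le C.$$
Define its {\em signal} by $\mathcal S(v)=\theta\sqrt{2N}\sum_{j\ge1}v_jp_je^{-j/N}$.

\begin{lemma}\label{quad}
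Assume that $\theta N^\delta$ is bounded and that $v$ is $\mu$-regular.
\begin{enumerate}
\item $\widehat\sigma^2\to1$ in probability, $\Var Z_v\le C$, and $\E Z_v=\sqrt{N/2}\,\langle v,s-1\rangle+O(\theta N^\delta)$.
\item If $\theta N^\delta\to0$, then $Z_v-\E Z_v$ converges in law to $\mathcal N(0,1)$, and for $x>0$,
$$\P(Z_v-\E Z_v\le-x)\le\exp\Big(-\frac{x^2}{2+o(1)+Cx\sqrt{\nu/N}}\Big).$$
\item If $\theta=0$ or $\limsup\delta\le1/2$, then
$$\E Z_v=-\mathcal S(v)+o\big(\theta/\theta_N^*(\delta)\big)+O\big((m/\mu)^{\beta+1/2}+\theta N^\delta\big).$$
\end{enumerate}
\end{lemma}
\begin{proof}
1. For any real even $v$ of degree at most $N/2$, put $\tilde v_j=v_j/(1-|j|/N)$. Then $Q=\sum_jv_j\widehat\gamma(j)$ equals $N^{-1}Y^\top T(\tilde v)Y$, and $\|T(\tilde v)\|_F\le2\sqrt N\|v\|_2$. By Lemma \ref{filter},
$$\E Q=\langle v,s\rangle+O\big(\theta N^{\delta-1/2}\|v\|_2\big),\qquad\Var Q=2N^{-2}\,\mathrm{tr}\big((\Sigma T(\tilde v))^2\big)\le C\|v\|_2^2/N.$$
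This proves the claims on $Z_v$.

For $\widehat\sigma^2$, the polynomial $v$ is the Fej\'er kernel of order $m$, and $\|v\|_2^2\le m=o(N)$. For fixed $H>0$ and $h>0$, the mass of this kernel outside $\{H/N\le|\lambda|\le h\}$ tends to $0$. On that set, $|s-1|\le C(h^\beta+H^{-\delta_0})$ by \eqref{tau}, and $s$ is bounded everywhere. Hence $\langle v,s\rangle\to1$.

2. All but $2\nu$ columns of $T(v)$ contain the whole sequence $(v_j)$. For these columns, the image under $T(f-1)$ has norm at most $\|(f-1)v\|_2\to0$. For the other columns it is bounded. Together with $\|\Sigma-T(f)\|\to0$ and $\|\tilde v-v\|_2\to0$, this gives $\|\Sigma T(\tilde v)-T(v)\|_F=o(\sqrt N)$. Since $\|T(v)\|_F^2\sim N$, we obtain $\Var Z_v\to1$.

Now $Z_v-\E Z_v=\sum_ie_i(\xi_i^2-1)$ with i.i.d.\ standard Gaussian $\xi_i$, and
$$\max_i|e_i|\le C\|\tilde v\|_\infty/\sqrt N\le C\sqrt{\nu/N}\to0.$$
The central limit theorem follows from Lyapunov's condition. The tail bound is Bernstein's inequality for such sums.

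3. We have
$$s-1=(f-1)-2\theta\,\mathrm{Re}\,\tau_N+O(\theta|\tau_N|\,g),\qquad g=|\lambda|^\beta+\theta|\tau_N|.$$
As $\beta\le2$, the Cauchy--Schwarz inequality gives
$$\sqrt N|\langle v,f-1\rangle|\le C\sqrt N\,\big\||\lambda|^\beta(1+\mu|\lambda|)^{-3}\big\|_2\le C\sqrt N\mu^{-\beta-1/2}\le C(m/\mu)^{\beta+1/2}.$$
The second term contributes exactly $-\mathcal S(v)$. The third contributes at most $C\theta\sqrt N(\int g^2d\pi_N)^{1/2}$, where $\pi_N$ is the measure $(\lambda+1/N)^{-2\delta}(1+m\lambda)^{-2}d\lambda$ on $[0,\pi]$. Put
\begin{equation}\label{V}
V=\sum_{j=m}^Np_j^2\asymp\int_{1/N}^{1/m}\lambda^{-2\delta}d\lambda=N^{2\delta-1}\int_{m/N}^1x^{2\delta-2}dx.
\end{equation}
Since $V\ge C^{-1}(m^{2\delta-1}+N^{2\delta-1})$, the total mass of $\pi_N$ is $O(V)$. For fixed $h$, the mass of $[h,\pi]$ is $O(m^{-2})=o(V)$. For fixed $H$, the mass of $[0,H/N]$ is at most $HN^{2\delta-1}$. This is $o(V)$, because the last integral in \eqref{V} diverges when $\limsup\delta\le1/2$. The function $g$ is bounded, and $g\le C(h^\beta+H^{-\delta_0})$ on $[H/N,h]$. Therefore $\int g^2d\pi_N=o(V)$. It remains to note that $\theta\sqrt{NV}=\theta/\theta_N^*(\delta)$.
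\end{proof}

\begin{lemma}\label{wts}
The polynomials $v^{(a,\mu)}$ are $\mu$-regular, uniformly in $a\in[\delta_0,1]$, and
\begin{equation}\label{signal}
\mathcal S(v^{(\delta,\mu)})\ge(1-o(1))\,\theta\Big(N\sum_{\mu\le j\le n}p_j^2\Big)^{1/2}.
\end{equation}
Moreover, $\#\mathcal A_N\le C\,t_N\log\log N$.
\end{lemma}
\begin{proof}
The sequence $\chi_j$ vanishes outside $(\mu/2,2n)$ and equals $1$ on $[\mu,n]$. The third differences of $j^{a-1}\chi_j$ are bounded by $C\mu^{-3}j^{a-1}$, and they vanish outside $[\mu/4,3n]$. Since $\sum_{\mu/4\le j\le3n}j^{2a-2}\le C\sum_{\mu\le j\le n}j^{2a-2}$, Parseval's identity gives the regularity.

On the support of $\chi_j$, we have $p_je^{-j/N}=(1+o(1))j^{\delta-1}/\Gamma(\delta)$. Inequality \eqref{signal} then follows from $\chi_j\ge\chi_j^2$.

The norm $\|\partial_av^{(a,m)}\|_2$ is the standard deviation of $\log j$ under the probability proportional to $\chi_j^2j^{2a-2}$. It is at most $\log N$. Suppose that $\kappa=a-1/2\ge1/\log N$. Then
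$$\sum_j\chi_j^2j^{2\kappa-1}\log^2(j/n)\le Cn^{2\kappa}\kappa^{-3},\qquad\sum_j\chi_j^2j^{2\kappa-1}\ge C^{-1}n^{2\kappa}\kappa^{-1},$$
so the standard deviation is at most $C/\kappa$. For $\kappa\le-1/\log N$, the same computation with $m$ in place of $n$ gives $C/|\kappa|$. The curve $a\mapsto v^{(a,m)}$ therefore has length at most $C\log\log N$, which bounds $\#\mathcal A_N$.
\end{proof}

\begin{lemma}\label{twopoint}
Let $\Sigma_0$ and $\Sigma_1$ be covariance matrices with $\|\Sigma_i-I\|\to0$ and $\frac12\|\Sigma_1-\Sigma_0\|_F^2\to\rho^2<\infty$. Then the power of the most powerful level $\alpha$ test of $\mathcal N(0,\Sigma_0)$ against $\mathcal N(0,\Sigma_1)$ tends to $\Phi(\rho-q_{1-\alpha})$.
\end{lemma}
\begin{proof}
Let $e_i$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$. Then $\max_i|e_i|\to0$ and $\sum_ie_i^2\to2\rho^2$. Under the null hypothesis, the log-likelihood ratio is
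$$\frac12\sum_i\Big(\frac{e_i}{1+e_i}\,\xi_i^2-\log(1+e_i)\Big)$$
with i.i.d.\ standard Gaussian $\xi_i$. It converges in law to $\mathcal N(-\rho^2/2,\rho^2)$. The claim follows from the Neyman--Pearson lemma and Le Cam's third lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{envelope}]
In cases 1 and 2, $\theta_NN^\delta\to0$.

\medskip\noindent{\bf Step 1: no test does better in cases 1 and 2.}
Let $G=\log|1+\theta_N\tau_N|^2$. By \eqref{tau}, $\|G\|_\infty\to0$ and $|G|\le C\theta_N|\tau_N|$. For constants $b_N\to0$, let $h(\lambda)$ be the projection of $G(\lambda)-b_N$ on the interval $[-2K|\lambda|^\beta,2K|\lambda|^\beta]$. Take
$$f_0=e^{-h/2}\quad\mbox{under the null hypothesis},\qquad f_1=e^{b_N+h/2}\quad\mbox{under the alternative}.$$
Both densities belong to $\F$ and tend to $1$ uniformly. The function $s_1=f_1e^{-G}$ satisfies
$$|\log s_1-\log f_0|=\big(|G-b_N|-2K|\lambda|^\beta\big)_+.$$
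By Lemma \ref{filter}, the covariance matrices $\Sigma_0$ and $\Sigma_1$ of $Y$ under the two hypotheses tend to $I$ in operator norm, and $\|\Sigma_1-\Sigma_0\|_F\le\sqrt N\|s_1-f_0\|_2+o(1)$. Put
$$\rho_N^2:=\frac N{2\pi}\int_0^\pi\big(|G-b_N|-2K\lambda^\beta\big)_+^2d\lambda.$$
If $\limsup\rho_N\le\rho$, then Lemma \ref{twopoint}, applied along subsequences, gives $\limsup\Pi_N\le\Phi(\rho-q_{1-\alpha})$.

In case 1, put $c'=2c\cos(\pi\delta/2)$. The integral in \eqref{rho} is a convex, differentiable and coercive function of $b$. Let $b_*$ be a minimizer and take $b_N=b_*m^{-\beta}$. By \eqref{tau},
\begin{equation}\label{Glim}
m^\beta G(x/m)\to c'x^{-\delta},\qquad m^\beta|G(x/m)|\le Cx^{-\delta}.
\end{equation}
After the substitution $\lambda=x/m$, the integrand vanishes outside a fixed bounded interval. Since $N\sim m^{1+2\beta}$ and $\delta<1/2$, dominated convergence gives $\rho_N\to\rho$.

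In case 2, take $b_N=0$. For $N$ large the integrand vanishes on $[1/m,\pi]$, because $\theta_N=o(m^{-\beta-1/2})$. By \eqref{tau}, $G\sim\sqrt2\,\theta_N\lambda^{-1/2}$ uniformly on $[(\log N)/N,1/m]$. The integral of $G^2$ over $[0,(\log N)/N]$ is $O(\theta_N^2\log\log N)$. Hence $\rho_N^2\le(1+o(1))\pi^{-1}N\theta_N^2\log(N/m)$, which tends to $\rho^2$.

To obtain Remark \ref{remnoad}, project on $[-K|\lambda|^\beta,K|\lambda|^\beta]$ instead, and take $f_0=e^{-h}$ and $f_1=e^{b_N}$.

\medskip\noindent{\bf Step 2: the bound is attained in case 1.}
For $x>0$ define
$$w(x)=\mathrm{sign}(c'x^{-\delta}-b_*)\,\big(|c'x^{-\delta}-b_*|-2Kx^\beta\big)_+,$$
and extend $w$ evenly. This function is square integrable and has compact support. The optimality of $b_*$ means that $\int_0^\infty w=0$. Therefore
\begin{equation}\label{dual}
\int_0^\infty\big(c'x^{-\delta}w-2Kx^\beta|w|\big)dx=\int_0^\infty w^2dx=2\pi\rho^2.
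\end{equation}

Let $\psi$ be an even $C^\infty$ function with compact support, with $\psi(0)=0$ and $\int\psi^2=1$. Put $\omega(x)=\int\psi(y)e^{ixy}dy$, so that $\int_0^\infty\omega^2=\pi$. Take $v_j$ proportional to $\psi(j/m)$, with $\|v\|_2=1$. Then $m^{-1/2}v(x/m)\to\omega(x)$, and summation by parts bounds $m^{-1/2}|v(x/m)|$ by $C(1+|x|)^{-4}$ on $|x|\le\pi m$. In particular $v$ is $m$-regular. By Lemma \ref{quad},
$$\E Z_v=\frac{1+o(1)}{\sqrt2\,\pi}\int_0^{\pi m}m^{-1/2}v(x/m)\;m^\beta\big(s(x/m)-1\big)\,dx+o(1).$$
We have $m^\beta|\log f(x/m)|\le Kx^\beta$ and $m^\beta|s(x/m)-1|\le C(x^\beta+x^{-\delta})$. Put $\kappa_0=\frac K{\sqrt2\,\pi}\int_0^\infty x^\beta|\omega|dx$. By \eqref{Glim} and dominated convergence, $\E Z_v$ is bounded and, uniformly in $f$,
$$\E_{0,f}Z_v\ge-\kappa_0-o(1),\qquad\E_{\theta_N,\delta,f}Z_v\le-\kappa_0-\rho(\omega)+o(1),$$
where
$$\rho(\omega)=\frac1{\sqrt2\,\pi}\int_0^\infty\big(c'x^{-\delta}\omega-2Kx^\beta|\omega|\big)dx.$$
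For $\alpha'<\alpha$, reject when $Z_v\le-(\kappa_0+q_{1-\alpha'})\widehat\sigma^2$. By Lemma \ref{quad}, this test has level $\alpha$ for $N$ large, and its power is at least $\Phi(\rho(\omega)-q_{1-\alpha'})-o(1)$, uniformly in $f$.

The function $\omega_*=w/(\sqrt2\,\rho)$ satisfies $\int_0^\infty\omega_*^2=\pi$, and $\rho(\omega_*)=\rho$ by \eqref{dual}. Its inverse Fourier transform is even, belongs to the Sobolev space $H^3(\R)$ and vanishes at $0$. It is thus a limit in $H^3$ of admissible functions $\psi$. The functional $\rho(\cdot)$ is continuous for this convergence, because $(x^{-\delta}+x^\beta)(1+x)^{-3}$ is square integrable. Letting $\omega\to\omega_*$ and $\alpha'\to\alpha$ completes case 1.

\medskip\noindent{\bf Step 3: the bound is attained in case 2.}
Take $v=v^{(1/2,\mu)}$ with $\mu=m\log N$. The ratio $\theta_N/\theta_N^*(1/2)$ is bounded, and
$$\sum_{\mu\le j\le n}p_j^2\sim\frac1\pi\,\frac{2\beta}{1+2\beta}\,\log N.$$
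Lemmas \ref{quad} and \ref{wts} give $\E_{0,f}Z_v\to0$ and $-C\le\E_{\theta_N,1/2,f}Z_v\le-\rho+o(1)$, uniformly in $f$. Reject when $Z_v\le-q_{1-\alpha'}\widehat\sigma^2$, and conclude as in Step 2.

\medskip\noindent{\bf Step 4: case 3.}
First let $f\equiv1$. Since $\det(I+\theta A)=1$, the likelihood ratio is
$$L_N=\exp\big(-\theta_NY^\top AY-\tfrac12\theta_N^2|AY|^2\big).$$
Realize the null law by $Y_t=\sqrt N\big(W(t/N)-W((t-1)/N)\big)$. Let $k_N(x,y)=N^{1-\delta}p_{s-t}$ when $\lceil Nx\rceil=s>t=\lceil Ny\rceil$, and $k_N(x,y)=0$ otherwise. Then $L_N$ is given by \eqref{limitLR}, with $B_\delta(x)$ replaced by $\int k_N(x,y)dW(y)$.

We have $k_N\le C(x-y)_+^{\delta-1}$ and $\delta>1/2$. By dominated convergence, $k_N$ converges in $L^2([0,1]^2)$ to the kernel $(x-y)_+^{\delta-1}/\Gamma(\delta)$ of a Volterra operator $J$. Hence $L_N\to\mathcal L$ in probability. Since $\sup_{x\le1}\E\exp(\eta'B_\delta(x)^2)<\infty$ for some $\eta'>0$, we have $\E\mathcal L=1$ (Liptser and Shiryaev, 2001, Section 6.2). Scheff\'e's lemma now gives
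\begin{equation}\label{L1}
\E|L_N-\mathcal L|\to0.
\end{equation}
In particular, the power of any test with $\E_{0,1}\varphi\le\alpha$ is at most $\Pi(c)+o(1)$ at $f\equiv1$.

Conversely, fix $\epsilon'>0$. Continuous functions of finitely many values of $W$ are dense in $L^1$. So there exist $k$ and a continuous $\varphi:\R^k\to[0,1]$ such that, with $\xi=(W(i/k))_{i\le k}$,
$$\E\varphi(\xi)<\alpha,\qquad\E[\mathcal L\varphi(\xi)]>\Pi(c)-\epsilon'.$$
Put $\xi_N=(N^{-1/2}X_{[iN/k]})_{i\le k}$. For $f\equiv1$, \eqref{L1} shows that the law of $\xi_N$ converges to that of $\xi$ under $\P$ (null hypothesis) or under $\mathcal L\,d\P$ (alternative). We check that these limits do not depend on $f$.

The $i$th coordinate of $\xi_N$ is $y^\top u$, where $y=N^{-1/2}R^\top\mathbf 1_{[1,iN/k]}$. Identify a vector $y$ isometrically with the step function $\sqrt N\,y_{\lceil Nx\rceil}$. Then $\theta_NA\to cJ$ in operator norm, so $y$ converges in $L^2[0,1]$ to $(I+cJ^*)^{-1}\mathbf 1_{[0,i/k]}$. Under the null hypothesis the same holds with $c=0$. Extend $y$ by zero. The continuity of translations in $L^2$ gives $\sum_t(y_{t+1}-y_t)^2\to0$. Hence $\int|\sum_ty_te^{it\lambda}|^2|f(\lambda)-1|\,d\lambda\to0$, uniformly in $f$. The covariance matrix of the Gaussian vector $\xi_N$ thus differs by $o(1)$ from its value at $f\equiv1$.

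Since $\widehat\sigma^2\to1$ by Lemma \ref{quad}, the test $\varphi(\xi_N/|\widehat\sigma^2|^{1/2})$ has level $\alpha$ for $N$ large. Its power is at least $\Pi(c)-\epsilon'-o(1)$, uniformly in $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
{\bf Step 1: the level.}
Under $\P_{0,f}$, we have $\Var X_N\ge N/C$, and $|Y|^2\le CN$ with probability tending to $1$. So (T1) has probability at most $C\sqrt\eta+o(1)$.

By Lemmas \ref{quad} and \ref{wts}, the means and variances of the $Z^{(a)}$ are uniformly bounded, and $\widehat\sigma^2\to1$. So (T2) has probability at most $\alpha/3$ when $D$ and $N$ are large.

For (T3), the degree satisfies $\sqrt{\nu/N}\le Ct_N^{-2}$. Statement 2 of Lemma \ref{quad} and a union bound show that its probability is at most
$$o(1)+C\,t_N(\log\log N)\,e^{-(1+\epsilon/2)t_N^2/2}=o(1)+C\,t_N(\log\log N)^{-\epsilon/2}\to0.$$
It suffices to choose $\eta$ small enough.

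\medskip\noindent{\bf Step 2: alternatives with $\theta N^\delta\to\infty$.}
By Lemma \ref{filter}, $R$ is the Toeplitz matrix of a function $r$ with $|r(\lambda)|\le C/(1+\theta|\lambda|^{-\delta})$. Thus
$$\Var X_N\le C|R^\top\mathbf 1|^2\le C\int_{-\pi}^\pi|r(\lambda)|^2\,\frac{\sin^2(N\lambda/2)}{\sin^2(\lambda/2)}\,d\lambda.$$
For fixed $H$, $r\to0$ uniformly on $|\lambda|\le H/N$, and the remaining frequencies contribute at most $CN/H$. Hence $\Var X_N=o(N)$.

The diagonal entries of $R$ equal $1$, so $\E|Y|^2\ge\|R\|_F^2/C\ge N/C$. Also $\Var|Y|^2\le CN$. Therefore (T1) holds with probability tending to $1$.

\medskip\noindent{\bf Step 3: statements 1 and 2.}
By Step 2 and a subsequence argument, we may assume that $\theta N^\delta$ is bounded. Put $\Lambda=\theta/\theta_N^*(\delta)$.

For statement 1, $\Lambda\ge(1+\epsilon)t_N$. By \eqref{V}, $\Lambda^2\le C\int_{m/N}^1x^{2\delta-2}dx$, which forces $\delta\le1/2+\kappa$ with $\kappa=C/t_N^2$. The ratio $\int_{n/N}^1x^{2\delta-2}dx\big/\int_{m/N}^1x^{2\delta-2}dx$ increases with $\delta$. It is thus at most
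$$\frac{1-(n/N)^{2\kappa}}{1-(m/N)^{2\kappa}}\le C\kappa\log t_N\to0.$$
So $\sum_{m\le j\le n}p_j^2\sim V$, and \eqref{signal} gives $\mathcal S(v^{(\delta,m)})\ge(1-o(1))\Lambda$.

Choose $a\in\mathcal A_N$ with $\|v^{(a,m)}-v^{(\delta,m)}\|_2\le1/t_N$. The coefficients of both polynomials are supported in $m/2<|j|<2n$. By the Cauchy--Schwarz inequality, their signals differ by $O(\Lambda/t_N)$. Lemma \ref{quad} gives $\E Z^{(a)}\le-(1-o(1))\Lambda$, $\Var Z^{(a)}\le C$ and $\widehat\sigma^2\to1$. Hence (T3) holds with probability tending to $1$.

For statement 2, $\delta$ is fixed and $\Lambda\to\infty$. Since $\theta N^\delta$ is bounded, $\delta\le1/2$. If $\delta=1/2$, then $\mathcal S(v^{(1/2,m)})\ge(1-o(1))\Lambda$ as above. If $\delta<1/2$, the coefficients of $v^{(\delta_0,m)}$ are nonnegative, and at least $m^{-1/2}/C$ on $[m,2m]$. Then
$$\mathcal S(v^{(\delta_0,m)})\ge C^{-1}\theta\sqrt N\,m^{\delta-1/2}\ge C'\Lambda$$
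for some $C'>0$ depending on $\delta$. In both cases, Lemma \ref{quad} shows that (T2) holds with probability tending to $1$.

\medskip\noindent{\bf Step 4: statement 3.}
Put $\kappa_i=(\log N)^{-1/2}t_N^{6i}$ for $1\le i\le k$, where $k$ is the largest integer such that $\kappa_k\le(\log N)^{-1/4}$. Then $k\sim\log\log N/(24\log t_N)$, so that $\log k\sim t_N^2/2$. Define
$$\delta_i=\tfrac12+\kappa_i,\qquad\theta_i=(1-\epsilon)t_N\theta_N^*(\delta_i),\qquad S_i=\theta_iA_{\delta_i}.$$
Uniformly in $i$, we have $\kappa_i\to0$ and $\kappa_i\log N\to\infty$. Therefore
$$\langle A_{\delta_i},A_{\delta_l}\rangle_F=\sum_{j<N}(N-j)p_j(\delta_i)p_j(\delta_l)\sim\frac{N^{1+\kappa_i+\kappa_l}}{\pi(\kappa_i+\kappa_l)},\qquad\theta_N^*(\delta_i)^{-2}\sim\frac{N^{1+2\kappa_i}}{2\pi\kappa_i}.$$
It follows that, uniformly in $i\ne l$,
\begin{equation}\label{orth}
\|S_i\|_F^2\sim(1-\epsilon)^2t_N^2,\qquad\|S_i\|\le Ct_N(\log N)^{-1/8},\qquad0\le\langle S_i,S_l\rangle_F\le C/t_N.
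\end{equation}

Write $\P_i=\P_{\theta_i,\delta_i,1}$ and $\E_0=\E_{0,1}$. The likelihood ratio of $\P_i$ is $L_i=\exp(-\frac12Y^\top E_iY)$, where $E_i=S_i+S_i^\top+S_i^\top S_i$ and $\det(I+E_i)=1$.

Under $\P_i$, $\log L_i=\frac12u^\top(R_i^\top R_i-I)u$ with $R_i=(I+S_i)^{-1}$. As $R_i-I$ is strictly triangular, the mean of $\log L_i$ is $\frac12\|R_i-I\|_F^2\sim\frac12(1-\epsilon)^2t_N^2$. Its variance is $O(t_N^2)$. Let
$$L_i'=L_i\,\mathbf 1\{\log L_i\le(1-\epsilon)t_N^2/2\}.$$
Chebyshev's inequality under $\P_i$ gives $\E_0L_i'\to1$, uniformly in $i$. Moreover, $\E_0(L_i')^2\le e^{(1-\epsilon)t_N^2/2}=o(k)$.

For $i\ne l$, we have $\E_0L_i'L_l'\le\E_0L_iL_l=\det(I+E_i+E_l)^{-1/2}$. For a symmetric matrix $E$ with $\|E\|\le1/2$,
$$\log\det(I+E)=\mathrm{tr}\,E-\tfrac12\|E\|_F^2+O(\|E\|\,\|E\|_F^2).$$
Apply this to $E_i+E_l$, $E_i$ and $E_l$, and subtract. The matrices $S_i$ are strictly lower triangular, so \eqref{orth} gives
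$$\log\det(I+E_i+E_l)=-\langle E_i,E_l\rangle_F+o(1)=-2\langle S_i,S_l\rangle_F+o(1)\to0.$$

Thus $k^{-1}\sum_iL_i'\to1$ in $L^2(\P_{0,1})$. Since $\E_0(L_i-L_i')\to0$ uniformly, $k^{-1}\sum_iL_i\to1$ in $L^1(\P_{0,1})$. The average power of $\varphi_N$ over $\P_1,\ldots,\P_k$ is therefore at most $\alpha+o(1)$. For $N$ large, all the pairs $(\theta_i,\delta_i)$ belong to $\mathcal H_N((1-\epsilon)t_N)$, which proves statement 3.
\end{proof}

\begin{proof}[Proof of Proposition \ref{blind}]
Use the Brownian realization of Step 4 in the proof of Theorem \ref{envelope}, and fix $k$. Each summand of $F_N$ depends on at most $3p\ell$ consecutive variables $Y_t$. Group the summands of $F_N$ and of $\xi_N$ into blocks of length $3p\ell$. Then $(F_N,\xi_N)$ is a sum of $O(N/\ell)$ centered $1$-dependent vectors, each with fourth moment $O(\ell^2/N^2)$.

By the central limit theorem for $1$-dependent arrays, every subsequential limit of $(F_N,\xi_N)$ is Gaussian. The vector $F_N$ is an even function of $Y$ and $\xi_N$ is odd, so they are uncorrelated. Hence they are asymptotically independent.

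Let $g$ be bounded and continuous. Approximate $\mathcal L$ in $L^1$ by bounded continuous functions of $(W(i/k))_{i\le k}$, and use \eqref{L1}. We obtain
$$\E_{\theta_N,\delta,1}\,g(F_N)-\E_{0,1}\,g(F_N)=\E\big[(L_N-1)g(F_N)\big]\to0.\qedhere$$
\end{proof}

\end{document}
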